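\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Paug}{\mathcal{P}_{aug}}
\newcommand{\Pred}{\mathcal{P}_{red}}
\newcommand{\Sh}{\widehat{\mathbb S}}
\DeclareMathOperator{\blk}{blkdiag}

\title{A short proof of the eigenvalue bounds for block diagonal\\
preconditioners in sparse PDE-constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Porcelli, Simoncini and Stoll obtained eigenvalue bounds for two block diagonal
preconditioners for the Newton systems of optimal control problems with an $L^1$-term
and box constraints. We give a short, self-contained proof of their theorem. As in the
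original setting, the mass matrix is diagonal and positive definite, and the
preconditioners are nonsingular and applied exactly. Every eigenvalue other than $1$
solves a quadratic equation determined by two sides of a triangle whose third side has
length one, and the bounds follow from the triangle inequality. For the reduced system
the same argument shows that the positive eigenvalues lie in $[1,1+\sqrt2]$ and the
negative ones are at most $1-\sqrt2$. These constants are best possible for general
matrices satisfying the assumptions.
\end{abstract}

\section{Introduction}
An $L^1$-penalty in a PDE-constrained optimization problem produces controls that vanish
on part of the domain. Stadler \cite{Sta} showed that such problems can be solved by a
semismooth Newton method. Each step requires the solution of a saddle point system that
depends on the current active set, and Krylov solvers for these systems need
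preconditioning.

Pearson and Wathen \cite{PW} introduced a factorized Schur complement approximation for
problems without inequality constraints, and Porcelli, Simoncini and Tani \cite{PST}
adapted it to active-set methods. Related approximations are used in interior point
methods \cite{PG,PPS}. For the sparse control problem, Porcelli, Simoncini and Stoll
\cite{PSS} built block diagonal preconditioners for an augmented and a reduced form of
the Newton equation, and located the eigenvalues of both preconditioned matrices
\cite[Theorem~4.4]{PSS}. Their proof, the only one known to us, has three stages. It
bounds the spectrum of a preconditioned Schur complement, using the inverse of the
discretized PDE operator. It transfers this bound to the blocks of the symmetrically
preconditioned matrices. Finally, it applies a general eigenvalue estimate for saddle
point matrices due to Perugia and Simoncini \cite{PS}.

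This note replaces the three stages by one computation on a single eigenvector. The
eigenvector determines a triangle with sides $1,s,t$, and its eigenvalue $\lambda\neq1$
satisfies
\[
\lambda(\lambda-1)=s^2+t^2\quad\text{(augmented)},\qquad
(\lambda-1)(\lambda+t^2)=s^2\quad\text{(reduced)}.
\]
Both parts of the theorem can be read off from these equations. No auxiliary eigenvalue
estimate is needed, the preconditioners are not symmetrically split, and the PDE operator
is not inverted.

The individual tools are familiar. Eliminating one block of an eigenvector and testing
with the other is the classical approach to saddle point spectra \cite{RW,SW}. A recent
instance is \cite[Theorem~4]{BB}, where the coefficients of the resulting quadratic are
bounded separately. The inequality $\|a+b\|^2\le2(\|a\|^2+\|b\|^2)$ is the known source of
the constant $\frac12$ for these Schur complement approximations \cite{PW,PST,PG}, and
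our estimate $t\le1+\zeta$ below is the vector form of a norm estimate in
\cite[Proposition~4.2]{PSS}. What we add is that one triangle governs both formulations.
Keeping its sides coupled also gives sharper bounds for the reduced system, which we have
not seen elsewhere.

Section~\ref{sec:model} recalls the linear systems. Section~\ref{sec:prec} defines the
preconditioners and proves the theorem; that proof uses nothing from the later sections.
Section~\ref{sec:ref} gives the refinements and examples in which the bounds are attained.

\subsection*{Notation}
All matrices are real, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.
For $\mathcal C\subseteq\{1,\dots,n\}$, the matrix $P_{\mathcal C}$ is formed by the rows
of the identity indexed by $\mathcal C$, and $\Pi_{\mathcal C}=P_{\mathcal C}^TP_{\mathcal C}$.
Blocks of size zero are omitted. We write $(x,w)$ for stacked column vectors. Statement
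numbers in \cite{PSS} refer to the arXiv version.

\section{The model problem and its Newton systems}\label{sec:model}
The underlying problem is to minimize
\[
\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)},
\qquad \alpha,\beta>0,
\]
subject to a linear elliptic state equation and to bounds on the control $u$. Let $M$ be
the $n\times n$ mass matrix and let $Ly-\bar Mu=f$ be the discretized state equation, where
$L$ and $\bar M$ are $n\times n$ and possibly nonsymmetric. At each Newton step the indices
$1,\dots,n$ are partitioned into an active set $\A$ and an inactive set $\I$. The augmented
and reduced coefficient matrices of \cite{PSS} are
\begin{equation}\label{eq:J}
J^{aug}=\begin{bmatrix}J_{11}&J_{12}^T\\ J_{12}&0\end{bmatrix},\qquad
J^{red}=\begin{bmatrix}M&L^T\\ L&-\frac1\alpha\bar MM^{-1}\Pi_\I\bar M^T\end{bmatrix},
\end{equation}
where
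\[
J_{11}=\blk(M,\alpha M),\qquad
J_{12}=\begin{bmatrix}L&-\bar M\\ 0&P_\A M\end{bmatrix}.
\]
From now on $L$, $\bar M$ and the partition are arbitrary, and $\alpha>0$. As in \cite{PSS},
we assume throughout that $M$ is diagonal and positive definite. In particular, its powers
commute with $\Pi_\A$ and $\Pi_\I$.

\section{Block diagonal preconditioning}\label{sec:prec}
Set
\[
K=\sqrt\alpha L+\bar M\Pi_\I,\qquad \Sh=KM^{-1}K^T,\qquad
Q=\begin{bmatrix}I&-\bar M\Pi_\A M^{-1}P_\A^T\\ 0&I\end{bmatrix},
\]
and $\widehat S=\frac1\alpha Q\,\blk(\Sh,P_\A MP_\A^T)\,Q^T$. The two block diagonal
preconditioners of \cite{PSS} are
\begin{equation}\label{eq:P}
\Paug=\blk(J_{11},\widehat S),\qquad \Pred=\blk(M,\tfrac1\alpha\Sh).
\end{equation}
They are invertible exactly when $K$ is, and then they are symmetric positive definite.
In that case we define
\[
Z=M^{\frac12}K^{-1}\sqrt\alpha LM^{-\frac12},\qquad \zeta=\|Z\|,\qquad
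\xi=\zeta^2+(1+\zeta)^2 .
\]

\begin{theorem}[{\cite[Theorem~4.4]{PSS}}]\label{thm:main}
Let $M$ be diagonal and positive definite, and let $K$ be nonsingular.

i) The eigenvalues of $\Paug^{-1}J^{aug}$ lie in
\[
\left[\frac{1-\sqrt{1+4\xi}}2,\ \frac{1-\sqrt3}2\right]\cup
\left[1,\ \frac{1+\sqrt{1+4\xi}}2\right].
\]

ii) The eigenvalues of $\Pred^{-1}J^{red}$ lie in
\[
\left[\frac{1-\xi-\sqrt{(\xi+1)^2+4\zeta^2}}2,\ \frac{1-\sqrt3}2\right]\cup
\left[1,\ \frac{1+\sqrt{1+4\zeta^2}}2\right].
\]
\end{theorem}

\begin{proof}
By \eqref{eq:J} and \eqref{eq:P}, both eigenproblems have the form
\[
\begin{bmatrix}H&B^T\\ B&-C\end{bmatrix}\begin{bmatrix}x\\ w\end{bmatrix}
=\lambda\begin{bmatrix}H&0\\ 0&D\end{bmatrix}\begin{bmatrix}x\\ w\end{bmatrix},
\]
with $H,D$ symmetric positive definite and $C$ symmetric, so $\lambda$ and the eigenvector
may be taken real. The value $1$ is allowed in both statements, so let $\lambda\ne1$. The
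first row gives $x=H^{-1}B^Tw/(\lambda-1)$. Hence $w\neq0$, and we scale it so that
$\alpha w^TDw=1$. Multiplying the second row by $\alpha w^T$ gives
\begin{equation}\label{eq:scalar}
\lambda=\frac{\alpha\|H^{-\frac12}B^Tw\|^2}{\lambda-1}-\alpha w^TCw .
\end{equation}

In case i) write $w=(p,q)$ with $p\in\mathbb R^n$, and put
\[
a=\sqrt\alpha M^{-\frac12}L^Tp,\qquad b=M^{-\frac12}\Pi_\I\bar M^Tp,\qquad
c=M^{-\frac12}(\Pi_\A\bar M^Tp-MP_\A^Tq).
\]
In case ii) let $p=w$, take the same $a$ and $b$, and put $c=0$. In both cases
$a+b=M^{-\frac12}K^Tp$, so $a=Z^T(a+b)$ and $p^T\Sh p=\|a+b\|^2$. In case i) we also have
$Q^Tw=(p,r)$ with $M^{\frac12}P_\A^Tr=-c$. In both cases, therefore, the scaling reads
$\|a+b\|^2+\|c\|^2=1$. Thus the vectors $(a,0)$ and $(b,c)$ add up to a unit vector, and
their lengths $s$ and $t$ satisfy
\begin{equation}\label{eq:tri}
s\le\zeta,\qquad |1-s|\le t\le1+s,\qquad\text{whence}\qquad \tfrac12\le s^2+t^2\le\xi .
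\end{equation}

i) Here $C=0$ and $\sqrt\alpha H^{-\frac12}B^Tw=(a,-b-c)$. The vectors $b$ and $c$ are
supported on $\I$ and $\A$, respectively, so $\|b+c\|=t$. Then \eqref{eq:scalar} becomes
$\lambda(\lambda-1)=s^2+t^2\in[\frac12,\xi]$, which places $\lambda$ in the stated intervals.

ii) Here $\sqrt\alpha H^{-\frac12}B^Tw=a$ and $\alpha w^TCw=\|b\|^2$, so \eqref{eq:scalar}
becomes
\begin{equation}\label{eq:red}
\lambda=\frac{s^2}{\lambda-1}-t^2 .
\end{equation}
If $\lambda>1$, then $\lambda(\lambda-1)\le s^2\le\zeta^2$, which is the bound for the positive
interval. If $\lambda<1$, then \eqref{eq:red} forces $\lambda\le0$. Hence $1-\lambda\ge1$, and
\eqref{eq:red} gives
\[
\frac{s^2+t^2}{1-\lambda}\le-\lambda\le s^2+t^2 .
\]
By \eqref{eq:tri}, the left inequality yields $\lambda(\lambda-1)\ge\frac12$, that is,
$\lambda\le\frac{1-\sqrt3}2$. The right one yields $\lambda\ge-\xi$, and $-\xi$ is at least the
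stated left endpoint because $\sqrt{(\xi+1)^2+4\zeta^2}\ge\xi+1$.
\end{proof}

The Schur complement estimate on which the proof in \cite{PSS} rests is a by-product.
Indeed, \eqref{eq:tri} with $c=0$ holds for every $p$ with $p^T\Sh p=1$, and then
$s^2+t^2=p^T\mathbb Sp$ for $\mathbb S=\alpha LM^{-1}L^T+\bar M\Pi_\I M^{-1}\bar M^T$. So the
eigenvalues of $\Sh^{-1}\mathbb S$ lie in $[\frac12,\xi]$.

\section{Refinements and examples}\label{sec:ref}

\subsection{Sharper bounds for the reduced system}
It was observed in \cite{PSS} that the left endpoint in part ii) is pessimistic. Relations
\eqref{eq:tri} and \eqref{eq:red} identify its best value in terms of $\zeta$. They also show
that only this endpoint needs to depend on the data.

\begin{proposition}\label{prop:sharp}
Under the assumptions of Theorem~\ref{thm:main}, the eigenvalues of $\Pred^{-1}J^{red}$ lie in
\[
[\ell(\zeta),\,1-\sqrt2]\cup[1,\,1+\sqrt2],
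\]
where $\ell(\zeta)$ is the negative root of $(\lambda-1)(\lambda+(1+\zeta)^2)=\zeta^2$.
\end{proposition}

\begin{proof}
Let $\lambda\ne1$ be an eigenvalue, with $s,t$ as above. We use \eqref{eq:tri}, \eqref{eq:red}
and the Cauchy--Schwarz inequality. If $\lambda>1$, then
\[
(\lambda-1)(\lambda+t^2)=s^2\le(1+t)^2\le\Big(\frac1\lambda+1\Big)(\lambda+t^2).
\]
Thus $\lambda-1\le1+1/\lambda$, that is, $(\lambda-1)^2\le2$. If $\lambda<1$, then
\[
1\le(s+t)^2\le\big((1-\lambda)+1\big)\Big(\frac{s^2}{1-\lambda}+t^2\Big)
=(2-\lambda)(-\lambda)=(\lambda-1)^2-1,
\]
so $\lambda\le1-\sqrt2$. Moreover,
$(\lambda-1)(\lambda+(1+\zeta)^2)\le(\lambda-1)(\lambda+t^2)=s^2\le\zeta^2$, so
$\lambda\ge\ell(\zeta)$.
\end{proof}

As $\zeta\to\infty$ we have $\ell(\zeta)\sim-\zeta^2$, whereas the left endpoint in
Theorem~\ref{thm:main}\,ii) behaves like $-2\zeta^2$. For small $\zeta$ the theorem's bound on
the positive eigenvalues remains the better of the two.

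\subsection{Dependence on the regularization parameter}
If $L\bar M^T+\bar ML^T\succ0$, then $\zeta$ stays bounded as $\alpha\to0$
\cite[Proposition~4.2]{PSS}. This fact is not used in Theorem~\ref{thm:main}, but it makes the
intervals robust in $\alpha$. The following argument avoids the eigendecomposition used in
\cite{PSS} and gives an explicit constant, which may depend on the mesh.

\begin{proposition}\label{prop:zeta}
Let $M$ be diagonal and positive definite, and let $L\bar M^T+\bar ML^T\succ0$. Then $L$ is
nonsingular, and $E=L^{-1}\bar M$ satisfies $\delta:=\frac12\lambda_{\min}(E+E^T)>0$. For every
$\alpha>0$ and every active set, $K$ is nonsingular and
\[
\zeta\le\sqrt{\operatorname{cond}(M)}\,\big(1+\|E\|/\delta\big).
\]
\end{proposition}

\begin{proof}
The hypothesis excludes $L^Tx=0$ for $x\ne0$, and
$E+E^T=L^{-1}(L\bar M^T+\bar ML^T)L^{-T}\succ0$. Write $K=\sqrt\alpha LT$ with
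$T=I+E\Pi_\I/\sqrt\alpha$. Given $x$, let $g=\Pi_\I x/\sqrt\alpha$, so that $Tx=x+Eg$ and
$g^Tx\ge0$. Then $\delta\|g\|^2\le g^TEg\le g^TTx$, which gives $\|g\|\le\|Tx\|/\delta$ and
\[
\|x\|=\|Tx-Eg\|\le(1+\|E\|/\delta)\|Tx\|.
\]
So $T$ and $K$ are nonsingular, and the bound follows from $Z=M^{\frac12}T^{-1}M^{-\frac12}$.
\end{proof}

\subsection{Scalar examples}
Take $n=1$, $\alpha=M=1$, $\I=\{1\}$, $L=z$ and $\bar M=1-z$, with $z\in\mathbb R$. Then $K=1$,
$\zeta=|z|$, and both preconditioners are identity matrices.

The eigenvalues of $J^{aug}$ are $1$ and the roots of $\lambda(\lambda-1)=z^2+(1-z)^2$. For any
$\zeta\ge0$, the choice $z=-\zeta$ attains both outer endpoints in Theorem~\ref{thm:main}\,i).
The choice $z=\frac12$ attains $\frac{1-\sqrt3}2$.

The eigenvalues of $J^{red}$ are the roots of $(\lambda-1)(\lambda+(1-z)^2)=z^2$. The choices
$z=-\zeta$, $z=0$ and $z=2\pm\sqrt2$ give the eigenvalues $\ell(\zeta)$, $1$ and $1\pm\sqrt2$,
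respectively. Hence every endpoint in Proposition~\ref{prop:sharp} is attained for some
admissible data. These examples are algebraic, and the spectrum for a particular PDE
discretization may occupy smaller intervals.

\section{Conclusions}
For a diagonal positive definite mass matrix and nonsingular $K$, the eigenvalue bounds of
\cite{PSS} for both Newton systems follow from the scalar equation \eqref{eq:scalar} and the
triangle \eqref{eq:tri}. For the reduced system, the same two relations bound the positive
eigenvalues by $1+\sqrt2$, independently of the mesh, the regularization parameters and the
active set.

\end{document}
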